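\documentclass[12pt]{extarticle}
\usepackage[a4paper, total={7in, 9in}]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{question}{Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Fill}{\mathrm{Fill}}
\newcommand{\Flush}{\mathrm{Flush}}

\begin{document}

\title{Exactly Uniform Compression of Markov Sources\\ with Logarithmic Mean Decoding Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ENCORE protocol of Cooper and Fickes aims to compress a Markov source in one pass, using little randomness, into a stream that looks like fair coin tosses and can be decoded from short windows. For every known finite ergodic Markov chain, we give a one-pass encoder, using exact real arithmetic, whose output is exactly uniform and so passes the unmodified next-bit test. At a cost of $\varepsilon$ random bits and $\varepsilon$ redundant bits per output bit, its mean decoding window is $O(\log(1/\varepsilon))$, compared with order $1/\varepsilon$ for block homophonic coding. We prove a lower bound of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ for all one-pass encoders with uniform output, for almost every transition matrix. With only $O(\log n)$ expected random bits for $n$ output bits, our windows have bounded average moments of every order below $1$. Order $1$ is impossible whenever two closed paths of the chain have log-probabilities with irrational ratio.
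\end{abstract}

\section{Introduction}

A compressor whose output is perfectly random has no room in which to mark where one piece of the message ends and the next begins. A receiver who joins such a stream in the middle would nevertheless like to read it, and the sender would like to toss few coins in producing it. Cooper and Fickes \cite{CF} proposed the ENCORE protocol to meet these demands for Markov sources. It randomly alters symbols so that their stationary distribution becomes dyadic, applies a Huffman code, and sends the corrections in a second stream. Their main security statement \cite[Proposition 3.7]{CF}, from which they derive a modified form of Yao's next-bit test \cite{Yao}, is that the bias of the $j$-th encoded bit decays exponentially in $j$. This concerns one bit at a time, and we show in Proposition \ref{Prop:Counter} that it can fail. Moreover, unless the stationary distribution is already dyadic, the protocol consumes random bits at a fixed positive rate.

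Here we obtain a stronger conclusion by changing the protocol. Section \ref{Sec:Algorithm} describes a one-pass encoder with a single output stream. In Section \ref{Sec:Security} we prove that, for any finite ergodic chain, each output bit is exactly fair given all earlier ones. For any $0\leq\varepsilon\leq1/2$, the encoder can be tuned so that the first $n$ bits use $\varepsilon n+O(\log n)$ coin tosses in expectation and exceed the entropy of the data read by at most as much. The data read at a given position of the stream can be recovered without error from a window around that position. The proportion of data needing a window of radius more than $t$ is $O(1/t)$, and for $\varepsilon>0$ the mean radius is $O(\log(1/\varepsilon))$ (Theorem \ref{Thm:Main}). Section \ref{Sec:Lower} shows that, for almost every chain, the mean is optimal up to a factor of order $\log\log(1/\varepsilon)$, and that for $\varepsilon=0$ the exponent in $1/t$ is optimal (Theorem \ref{Thm:Lower} and Corollary \ref{Cor:Tradeoff}).

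Exact uniformity by itself is classical: it is the goal of homophonic coding \cite{Gunther,JKM,HoshiHan}. These codes lose $O(1)$ bits per block, so a loss rate of $\varepsilon$ comes with windows of order $1/\varepsilon$. This is the best earlier tradeoff that we know of. Ryabko and Fionov \cite{RF} make both redundancy and randomness arbitrarily small, and memory of order $\log(1/\varepsilon)$ is known to suffice for redundancy $\varepsilon$ \cite{Fionov}. (See \cite{DHS,DS} for recent upper and lower bounds on memory in exact sampling.) Small memory does not give a short window, however, because the memory may depend on the whole past. Honda and Yamamoto \cite{HY} limit this dependence in a related problem, but match the target distribution only approximately. In the different bit-probe model, where uniform output is not required, Mazumdar, Chandar and Wornell \cite{MCW} attain redundancy $\varepsilon$ with $O(\varepsilon^{-1}\log(1/\varepsilon))$ probes.

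The nearest results for $\varepsilon=0$ concern shift-equivariant codes between i.i.d.\ processes of equal entropy. There the coding radius can have all moments of order below $1/2$, by work of Gabor (see \cite{Gabor}), and in general cannot have order $1/2$, by Harvey and Peres \cite{HP}. Our encoder reads at a variable rate and is not shift-equivariant, and its threshold is $1$.

Our model has several limitations. Both parties know the chain, and the decoder knows its position in the encoded stream, as it must for the periodic interleaving in \cite{CF}. It recovers the symbols read there, but not their indices in the source. Arithmetic is exact, and we do not bound running time. Finally, ``security'' refers only to the next-bit test: our encoder has no key, and secrecy requires a cipher as well. Section \ref{Sec:Questions} lists some open questions.

\section{The Tree Algorithm}\label{Sec:Algorithm}

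Let $X_0,X_1,\ldots$ be an irreducible aperiodic Markov chain on a finite set $\Omega$, $|\Omega|\geq2$, with transition matrix $P$, entropy rate $h$, and a fixed initial state $X_0=o$. Logarithms are binary. The letter $C$ and the constants in $O(\cdot)$ depend only on the chain, and may change from line to line. A \emph{path} $y=(y_0,\ldots,y_r)$ uses only transitions of positive probability. We write $|y|=r+1$ and call $I(y)=-\sum_i\log P(y_{i-1},y_i)$ its \emph{information}; the same notation applies to any list of transitions. Let $\lambda$ be the largest information of one transition. By ergodicity every cycle has positive information, so
\begin{equation}\label{Eq:Length}
I(y)\leq\lambda|y|\qquad\text{and}\qquad |y|\leq C(1+I(y)).
\end{equation}

A \emph{one-pass encoder} repeatedly decides, from what it has seen so far, whether to read the next symbol, toss a private fair coin, or write a bit. Almost surely it writes an infinite sequence $Z_1,Z_2,\ldots$. Let $N_j$ and $R_j$ be the numbers of symbols read and coins tossed by the time $Z_j$ is written, with $N_0=0$.

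\begin{definition}
The encoder is \emph{perfect} if the $Z_j$ are independent fair bits. Its \emph{coin rate} is $\rho=\limsup_n\E R_n/n$. The \emph{phrase} at $j$ is $Y_j=(X_{N_{j-1}},\ldots,X_{N_j})$. The \emph{radius} $W_j\in\{1,2,\ldots,\infty\}$ is the least $t$ such that the observed bits $Z_i$, $|i-j|<t$, leave only one value of $Y_j$ with positive conditional probability. The \emph{window} of $j$ is $\{i:|i-j|<W_j\}$. Put
$$
F_n(t)=\frac1n\sum_{j=1}^n\E\big[|Y_j|\,\mathbf 1_{\{W_j>t\}}\big],\qquad w(T)=\limsup_{n\to\infty}\sum_{0\leq t<T}F_n(t).
$$
We call $w(\infty)=\limsup_n\frac1n\sum_{j\leq n}\E[|Y_j|W_j]$ the \emph{mean window}.
\end{definition}

The weight $|Y_j|$ charges each symbol for the window needed to recover it. An encoder therefore gains nothing by attaching much of the data to a few expensive positions.

Our encoder keeps a real register, into which it inserts data and from which it removes bits, as in asymmetric numeral systems \cite{Duda} and the interval algorithm \cite{HoshiHan}. It parses by Tunstall's threshold rule \cite{Tunstall}. Each block leaves a fixed amount of capacity unused, which usually makes it decodable on its own, and its parent in a binary tree reclaims that capacity. The idea of passing unused capacity up a tree comes from P\u{a}tra\c{s}cu's spill-over representation \cite{Patrascu}. The difficulty here is to keep the distribution exact while leaving only a constant amount unused at every level.

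Fix an integer $c\geq6\lambda$, to be chosen in Section \ref{Sec:Security}. Bits are written in \emph{frames} of length $b=2c$.

\begin{definition}
A \emph{stage} of length $n$ consists of a finite set $\mathcal U$ of \emph{records}, a positive probability distribution $p$ on $\mathcal U$, and a bijection $(u,r)\mapsto(z,r')$ from $\mathcal U\times[0,1)$ to $\{0,1\}^n\times[0,1)$ with the following property. For each $u$ and $z$, the values of $r$ that produce $z$ form a half-open interval $A(u,z)$, possibly empty, which is mapped affinely with slope $2^np(u)$ onto an interval $J(u,z)$. The \emph{gain} of $u$ is $-\log p(u)-n$.
\end{definition}

Here $r$ and $r'$ are the old and new values of the register. For fixed $z$, the intervals $J(u,z)$ partition $[0,1)$. The \emph{empty stage} has one record, length $0$, and $r'=r$. We use two operations.
\begin{enumerate}
\item \emph{Concatenation.} Run one stage and then another, with independent records, passing on the register.
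\item \emph{Extension.} Suppose that each record $u$ comes with a finite ordered set of outcomes $y$, having probabilities $p(y|u)$. After running the stage, divide $J(u,z)$ into consecutive intervals of relative lengths $p(y|u)$. Move the register by the increasing affine map from $J(u,z)$ onto the interval for $y$. If its value is now $r^*$, write the first $b$ binary digits of $r^*$ and keep the fractional part of $2^br^*$. The new record is $(u,y)$.
\end{enumerate}
Both operations give stages. For extension, the new frame and register determine $r^*$, and $(z,r^*)$ determines $(u,y)$ because the subintervals partition $[0,1)$. The slope is multiplied by $2^bp(y|u)$, as required.

Now cut the source at its visits to $o$ into i.i.d.\ \emph{excursions}. To \emph{open} an excursion is to read it in full. Its transitions are then \emph{spent} in order, and until all are spent it is \emph{pending}. Given a queue $Q$ of pending excursions and a budget $s>0$, the procedure $\Fill(Q,s)$ spends transitions from the front of $Q$ until it has spent information at least $s$. Whenever it needs a transition and the queue is empty, it opens the next excursion. The procedure $\Flush(Q)$ acts in the same way with budget $c$, except that it stops if the queue is empty.

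The outcome $y$ of either procedure is the list of transitions spent. Given everything spent earlier, the remainders of the pending excursions are independent runs of the chain from known states to $o$. Thus $y$ has conditional probability $2^{-I(y)}$. Since $I(y)<s+\lambda$, a call with budget $s$ has at most $2^{s+\lambda}$ outcomes, and can be used to extend a stage.

Fix $K\in\{0,1,\ldots,\infty\}$. Consider the tree with nodes $(k,i)$, $k,i\geq0$, in which a node $(k,i)$ of \emph{level} $k\geq1$ has children $(k-1,2i)$ and $(k-1,2i+1)$. Call $(k,i)$ \emph{full} if $k=0$, or if $k\leq K$ and $i\geq1$; call it \emph{bare} otherwise. Children of full nodes are full. Each node has a stage, its \emph{block}, which leaves behind a queue of pending excursions.
\begin{enumerate}
\item At level $0$, extend the empty stage by $\Fill(\emptyset,c)$.
\item At a full node of positive level, first extend the empty stage by $\Fill(\emptyset,4c)$; this is the \emph{head}. Concatenate the head and the blocks of the two children, in that order. Let $g$ be their total gain and $Q$ the concatenation of their three queues. Extend the concatenated stage by $\Fill(Q,c-g)$.
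\item At a bare node, concatenate the blocks of the children, let $Q$ be the concatenation of their queues, and extend by $\Flush(Q)$.
\end{enumerate}
We call the last extension in the second and third cases the \emph{tail}. A head has gain in $[2c,2c+\lambda)$, and by induction
\begin{equation}\label{Eq:Gain}
\text{every full block has gain in }[-c,-c+\lambda).
\end{equation}
Indeed, the hypothesis gives $0\leq g<3\lambda$, so the tail's budget lies in $[c/2,c]$, and the final gain is $g+I(y)-2c$ with $c-g\leq I(y)<c-g+\lambda$. Note also that a block or head spends only excursions that it opens itself. Disjoint blocks and heads therefore use independent portions of the source.

The block of $(k,0)$ is an initial part of the block of $(k+1,0)$, since the latter has no head. The \emph{tree algorithm} runs the union of these blocks from a uniform initial register $r_0$. It generates binary digits of $r_0$ by tossing coins, and does so only until the next frame is determined. The records depend on the source alone.

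\section{Security of the Tree Algorithm}\label{Sec:Security}

We first explain why a change of protocol is needed.

\begin{prop}\label{Prop:Counter}
There is an ergodic chain with a dyadic stationary distribution for which the bias of the $j$-th Huffman-encoded bit does not tend to zero.
\end{prop}
\begin{proof}
On $\{1,\ldots,5\}$, let state $4$ always move to $5$, and let every other state move to $1,2,3,4$ with probabilities $2/7,2/7,2/7,1/7$. The stationary distribution is $(2,2,2,1,1)/8$, with Huffman code $00,01,10,110,111$. From state $1$, the output is a concatenation of independent words $00,01,10,110111$ with probabilities $2/7,2/7,2/7,1/7$. All have even length. On average a word has $9/7$ odd positions, of which $5/7$ contain zeros. By the law of large numbers, the average probability of a zero over odd positions tends to $5/9$.
\end{proof}

ENCORE alters no symbols of this source, so \cite[Proposition 3.7]{CF} does not hold as stated. Its proof couples the chain to an i.i.d.\ sequence at each time separately, which does not couple the two processes.

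We turn to the tree algorithm. Hitting times of $o$ have geometric tails, so there is a $\theta>0$ with $\E2^{\theta\xi}\leq2$ whenever $\xi$ is the information of a run from a given state to the next visit to $o$. Choose $c$ so that
$$
c\geq6\lambda,\qquad \theta c\geq22,\qquad \gamma:=2^{\lambda-c}(2^{3\lambda}+2)\leq2^{-10}.
$$

\begin{lemma}\label{Lem:Perfect}
The tree algorithm is perfect.
\end{lemma}
\begin{proof}
If $u\sim p$ and $r$ is uniform and independent of $u$, then the output $(z,r')$ of a stage has density $p(u)/(2^np(u))=2^{-n}$ everywhere. Apply this to the block of $(k,0)$ for every $k$.
\end{proof}

For a node $v$ whose block writes $z$, let $\nu_v$ be the number of records $u$ with $J(u,z)\neq\emptyset$. When $\nu_v=1$, the bits of the block determine its record, whatever the register was. In the next two lemmas, $v_0$ is any node and $v_{i}$ is the parent of $v_{i-1}$.

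\begin{lemma}\label{Lem:Ambiguity}
Every node satisfies $\E\nu_v\leq2$, and $\Pr[\nu_{v_1}\geq2,\ldots,\nu_{v_m}\geq2]\leq2\cdot256^{-m}$ for $m\geq1$.
\end{lemma}
\begin{proof}
Let $v$ have children $v',v''$, and fix all its bits except the tail frame. We claim that at most $(2^{3\lambda}+2)\nu_{v'}\nu_{v''}$ records of the stage preceding the tail are compatible with these bits. This is clear if $v$ is bare. If $v$ is full, fix compatible records of both children. By \eqref{Eq:Gain}, their concatenation has slope at least $2^{2c-2\lambda}$, so the register after the head is confined to an interval of length at most $2^{2\lambda-2c}$. The head's intervals $J(u,z)$ partition $[0,1)$, and all but the first and last have length $2^bp(u)>2^{-2c-\lambda}$. At most $2^{3\lambda}+2$ of them meet the confining interval, which proves the claim.

The tail divides each interval into at most $2^{c+\lambda}$ parts. The resulting partition of $[0,1)$ thus has at most $2^b\gamma\nu_{v'}\nu_{v''}$ cut points. By Lemma \ref{Lem:Perfect}, the tail frame selects one of the $2^b$ dyadic cells uniformly, and $\nu_v-1$ is the number of cut points interior to that cell. Hence
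\begin{equation}\label{Eq:Recursion}
\E[\nu_v-1\mid\text{bits of $v$ before the tail}]\leq\gamma\,\nu_{v'}\nu_{v''}.
\end{equation}
At level $0$, the same count gives $\E[\nu_v-1]\leq2^{\lambda-c}\leq\gamma$. The variables $\nu_{v'}$ and $\nu_{v''}$ depend on disjoint sets of bits and so are independent. Induction gives $\E\nu_v\leq1+4\gamma\leq2$.

Since $\nu\mathbf 1_{\{\nu\geq2\}}\leq2(\nu-1)$, averaging \eqref{Eq:Recursion} over the bits of the sibling and of the head, if any, gives
$$
\E\big[\nu_{v_i}\mathbf 1_{\{\nu_{v_i}\geq2\}}\mid\text{bits of }v_{i-1}\big]\leq4\gamma\,\nu_{v_{i-1}}.
$$
Applying this for $i=m,\ldots,1$ bounds $\E[\nu_{v_m}\prod_{i=1}^m\mathbf 1_{\{\nu_{v_i}\geq2\}}]$ by $2(4\gamma)^m$.
\end{proof}

\begin{lemma}\label{Lem:Queue}
For $m\geq1$, the probability that some excursion opened in the block of $v_0$ is still pending at the end of the block of $v_m$ is at most $4\cdot256^{-m}$.
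\end{lemma}
\begin{proof}
Let $q$ denote the total unspent information in the queue left by a block or head. A head or a block of level $0$ leaves at most one excursion, so it has $\E2^{\theta q}\leq2$. We show by induction that every block has $\E2^{\theta q}\leq4$. The unspent information $q^*$ entering its tail is a sum of independent terms from the children and the head, if any, so $\E2^{\theta q^*}\leq32$. If the tail opens an excursion, it leaves at most one pending, and the mean of $2^{\theta q}$ given the record is at most $2$. Otherwise $q\leq(q^*-c/2)^+$. Thus $\E2^{\theta q}\leq2+32\cdot2^{-\theta c/2}\leq4$.

On the event in the lemma, none of the tails of $v_1,\ldots,v_m$ empties its queue. Each therefore spends at least $c/2$ and opens nothing. So the values of $q$ for $v_0$, for the siblings of $v_0,\ldots,v_{m-1}$, and for the heads of $v_1,\ldots,v_m$ sum to at least $mc/2$. These values are independent, and Markov's inequality bounds the probability by $4(8\cdot2^{-\theta c/2})^m\leq4\cdot256^{-m}$.
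\end{proof}

Next we count coins. The first step is the argument of Han and Hoshi \cite{HanHoshi}.

\begin{lemma}\label{Lem:Coins}
For $n\geq2$, $\E R_n\leq C(2^{-K}n+\log n)$.
\end{lemma}
\begin{proof}
We may assume that $n$ ends a frame. The first $n$ bits $Z^n$ come from a concatenation of $O(\log n)$ stages: the maximal completed blocks and the heads of unfinished blocks. Let $U$ be its record. The encoder has generated just enough digits of $r_0$ to place it in one interval $A(U,z)$, since the partitions for earlier frames are coarser. Given $U$ and $Z^n$, the number $r_0$ is uniform on this interval. If its length is $x$, more than $i$ digits are needed with probability at most $\min\{1,2^{1-i}/x\}$, and these bounds sum to at most $\log(1/x)+4$. Therefore
$$
\E R_n\leq H(Z^n|U)+4=\E[n-I(U)]+H(U|Z^n)+4.
$$
Each completed block in the concatenation contributes at most $\E\log\nu_v\leq1$ to $H(U|Z^n)$, and each head at most $4c+\lambda$. So $H(U|Z^n)=O(\log n)$.

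The quantity $n-I(U)$ is minus the total gain. Heads have positive gain, each maximal completed full block has gain at least $-c$, and each bare tail has gain at least $-b$. A block of level $k$ has at least $2^k$ bits, so $O(2^{-K}n+\log n)$ bare blocks have been completed. A maximal completed full block is either a child of one of these or one of the $O(\log n)$ stages above. Hence $n-I(U)=O(2^{-K}n+\log n)$.
\end{proof}

\begin{lemma}\label{Lem:Rate}
Every perfect one-pass encoder with $\E N_n<\infty$ satisfies
$$
n-\E R_n\leq\E I(X_0,\ldots,X_{N_n})=h\,\E N_n+O(1).
$$
\end{lemma}
\begin{proof}
The symbols and coins seen before $Z_n$ is written determine $Z^n$. Each possible such transcript has probability $2^{-I(X_0,\ldots,X_{N_n})-R_n}$, so comparing entropies gives the inequality. By Poisson's equation, there is a function $f$ on $\Omega$ for which $I(X_0,\ldots,X_i)-hi+f(X_i)$ is a martingale with bounded increments. Given the coins, $N_n$ is a stopping time, and optional stopping gives the equality.
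\end{proof}

\begin{theorem}\label{Thm:Main}
For every finite ergodic chain there is a constant $C$ such that, for each $K\in\{0,1,\ldots,\infty\}$, the tree algorithm has the following properties.
\begin{enumerate}
\item $\Pr[Z_j=0\mid Z_1,\ldots,Z_{j-1}]=1/2$ for all $j$, and the output determines the source almost surely.
\item For $n\geq2$, both $\E R_n$ and the redundancy $n-h\,\E N_n$ are at most $C(2^{-K}n+\log n)$.
\item For $n,t\geq1$, we have $F_n(0)\leq C$ and $F_n(t)\leq C\min\{1/t,\,2^K/t^2\}$. In particular, $w(\infty)\leq C(K+1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Unless $j$ begins a frame produced by a call of $\Fill$, we have $Y_j=(o)$ and $W_j=1$. Suppose that it does, and that the call is made at a full node $v_0$ of level $k$. Then $Y_j$ consists of the excursions opened by this call. Its information is at most $4c+\lambda$ plus that of one unspent remainder, so $\E|Y_j|^2\leq C$ by \eqref{Eq:Length}. This bounds $F_n(0)$.

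Suppose that these excursions are completely spent by the end of $v_m$, and that $\nu_{v_i}=1$ for some $m<i\leq2m$. The bits of $v_i$ then determine its record, and the record determines $Y_j$. A block of level $l$ has fewer than $3\cdot2^l$ frames. Lemma \ref{Lem:Queue}, together with Lemma \ref{Lem:Ambiguity} started at $v_m$, gives
$$
\Pr[W_j>3b\,2^{k+2m}]\leq6\cdot256^{-m},\qquad\text{and so}\qquad\Pr[W_j>t]\leq C(2^k/t)^4.
$$
In particular, all radii are finite almost surely. Each block of level $0$ opens an excursion, so the phrases exhaust the source. With Lemma \ref{Lem:Perfect}, this proves (1).

By Cauchy--Schwarz, $\E[|Y_j|\mathbf 1_{\{W_j>t\}}]\leq C\min\{1,4^k/t^2\}$. The block of $(k,i)$ is preceded by at least $i2^k$ bits, and $(k,0)$ is bare for $k\geq1$. Hence at most $2n2^{-k}$ calls of $\Fill$ at level $k$ contribute to $F_n$, and
$$
F_n(t)\leq C\sum_{0\leq k\leq K}2^{-k}\min\{1,4^k/t^2\}\leq C\min\{1/t,\,2^K/t^2\}.
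$$
Summing over $t$ completes (3). Part (2) follows from Lemmas \ref{Lem:Coins} and \ref{Lem:Rate}.
\end{proof}

We end this section with a side observation on the length cost of ENCORE itself. Let $\pi$ be the dyadic distribution implied by a Huffman code for $\sigma$ with longest codeword length $M$. Theorem 4.10 of \cite{CF} bounds the difference between the mean codeword lengths under $\sigma$ and $\pi$ by $M\sqrt{2\ln2}$, and Question 1 there asks for an improvement. One follows quickly from Gallager's theorem \cite{Gallager} that the redundancy of a Huffman code is at most $\max\sigma+0.087$.

\begin{prop}
The two mean lengths differ by at most $(M-1)/2$, and this is best possible for every $M$.
\end{prop}
\begin{proof}
The difference is at most $(M-1)\|\sigma-\pi\|$, where $\|\cdot\|$ is total variation. If $\max\sigma>1/2$, the likeliest symbol has $\pi$-probability $1/2$, so $\|\sigma-\pi\|\leq1/2$. Otherwise the redundancy, which is the relative entropy of $\sigma$ with respect to $\pi$, is at most $0.587$. Pinsker's inequality then gives $\|\sigma-\pi\|\leq\sqrt{0.587\ln(2)/2}<1/2$. For sharpness, take one symbol of probability tending to $1$ and $2^{M-1}$ equally likely others. The two means tend to $1$ and $(M+1)/2$.
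\end{proof}

\section{Bounding the Window from Below}\label{Sec:Lower}

Some hypothesis is needed for a lower bound, since a source of fair bits can simply be copied. Let $d$ be the number of transitions of positive probability and $\alpha\in\mathbb R^d$ the vector of their informations. Put
$$
\delta(r)=\min\{|\alpha\cdot v|:v\in\mathbb Z^d,\ \|v\|_1\leq r,\ \alpha\cdot v\neq0\}.
$$

\begin{definition}
The chain is \emph{incommensurable} if the informations of some two closed paths have irrational ratio. It is \emph{Diophantine} if there is a $\kappa$ such that $\delta(r)\geq r^{-\kappa}$ for all large $r$.
\end{definition}

Baker's theorem \cite[Theorem 3.1]{Baker} implies that a nonzero integer combination of the logarithms of fixed positive algebraic numbers, with coefficients bounded by $r\geq2$, has absolute value at least $r^{-\kappa}$ for a fixed $\kappa$. So every chain with algebraic entries is Diophantine. For instance, the i.i.d.\ source with probabilities $(1/3,2/3)$ has both properties.

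\begin{lemma}\label{Lem:Generic}
Lebesgue-almost every stochastic matrix on $\Omega$ is incommensurable and Diophantine.
\end{lemma}
\begin{proof}
Almost surely all entries are positive and the logarithms of two diagonal entries have irrational ratio. Given $v\neq0$, choose distinct entries $e,e'$ in one row with $v_e\neq0$. Fix their sum $s$ and all other entries, and vary $p=P(e)$. Then $\alpha\cdot v$ has at most two monotone pieces, and its derivative has modulus at least $|v_es-(v_e+v_{e'})p|$. If $s\geq\sqrt x$, this is at least $\sqrt x$ outside an interval of length $2\sqrt x$. Hence the matrices with $|\alpha\cdot v|\leq x$ have measure at most a constant times $\sqrt x$. Take $x=\|v\|_1^{-2d-2}$ and apply Borel--Cantelli.
\end{proof}

Arithmetic obstructions to finite mean coding length go back to Parry \cite{Parry} and Krieger \cite{Krieger}, and the count of windows crossing a boundary used below follows Harvey and Peres \cite{HP}. Our plan is to show that the information attached to an interval of bits is nearly constant, although local changes to the bits disturb it. Long windows must cancel these disturbances, and they must do so in many separate ranges of scales.

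\begin{lemma}\label{Lem:Count}
For an incommensurable chain, at most $C2^s(1+s)^{-1/12}$ paths have information exactly $s$.
\end{lemma}
\begin{proof}
By \eqref{Eq:Length} we may take $s$ large. By attaching fixed paths at both ends, it suffices to count closed paths at $o$. Their number is $2^s$ times the probability that $\xi_1+\cdots+\xi_k=s$ for some $k$, where the $\xi_i>0$ are the informations of the excursions.

The information of any closed path is a difference of informations of closed paths at $o$. Therefore $\xi_1$ takes two values with irrational ratio. Choose a $\mathbb Q$-linear map $\chi_0:\mathbb R\to\mathbb R$ sending them to $0$ and $1$. Since $|\chi_0(I(y))|\leq C|y|$, the variable $\chi_0(\xi_1)$ has all moments. Subtracting a real multiple of the identity from $\chi_0$ gives an additive map $\chi$ for which $\chi(\xi_1)$ has mean zero and positive variance. Let $\zeta_k=\sum_{i\leq k}\chi(\xi_i)$ and $k_\pm=\lfloor s/\E\xi_1\rfloor\pm\lceil s^{2/3}\rceil$.

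If $\xi_1+\cdots+\xi_k=s$, then $\zeta_k=\chi(s)$. By Chebyshev's inequality, such a $k$ exists outside $[k_-,k_+]$ with probability $O(s^{-1/3})$. By Kolmogorov's inequality, $|\zeta_k-\zeta_{k_-}|$ exceeds $s^{5/12}$ somewhere in this range with probability $O(s^{-1/6})$. In the remaining case $|\zeta_{k_-}-\chi(s)|\leq s^{5/12}$, which has probability $O(s^{-1/12})$ by the Berry--Esseen theorem.
\end{proof}

For the next three lemmas, fix an incommensurable chain, a positive integer $T$, and a perfect one-pass encoder with $\rho\leq1/T$. Suppose that $w(T)<w$, where $w$ is an integer at least as large as a constant $w_0$ depending only on the chain. Fix $n\geq T^2$ such that $\E R_n\leq2n/T$ and the nonincreasing function $F=F_n$ satisfies $\sum_{t<T}F(t)\leq w$.

Extend $Z$ to all integer indices by independent fair bits. Give every $j\notin[1,n]$ an empty phrase, with $|Y_j|=0$ and $W_j=1$. We regard $W_j$, and $Y_j$ when $W_j<\infty$, as functions of $Z$. The event $W_j\leq t$ depends only on the bits at distance less than $t$ from $j$, and
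\begin{equation}\label{Eq:Local}
\text{changing bits outside the window of $j$ changes neither $W_j$ nor $Y_j$.}
\end{equation}

Let $a$ be independent of everything else and uniform on $\{-T,\ldots,n-1\}$. Expectations now include $a$. For each fixed $i$,
\begin{equation}\label{Eq:Average}
\E\big[|Y_{a+i}|\mathbf 1_{\{W_{a+i}>t\}}\big]\leq F(t)\quad(t\geq0),\qquad \Pr[W_{a+i}>t]\leq F(t)\quad(t\geq1).
\end{equation}
A \emph{random interval} $B$ is the translate by $a$ of a fixed subinterval of $[1,T]$. Let $U_B$ be the path formed by its phrases. Call $j\in B$ \emph{internal} if its window lies in $B$. Let $V_B\in\mathbb Z^d$ count the transitions in internal phrases, let $S_B=\alpha\cdot V_B$, and let $D_B$ be the sum of $|Y_j|$ over the other $j\in B$. The internal positions and their phrases are determined by $a$ and the bits in $B$. Summing \eqref{Eq:Average} over positions, and over distances from the two ends of $B$, gives
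\begin{equation}\label{Eq:Boundary}
\E|U_B|\leq w|B|,\qquad \E\|V_B\|_1\leq w|B|,\qquad \E D_B\leq2w.
\end{equation}

\begin{lemma}\label{Lem:Concentration}
A random interval $B$ of length $\ell$ satisfies $\E I(U_B)\leq H(U_B|a)$. Moreover, $\E|I(U_B)-\ell|$ and $\E|S_B-\ell|$ are at most $C(w+\log\ell)$.
\end{lemma}
\begin{proof}
If an initial part of the source is cut in any manner into paths $U_1,\ldots,U_k$, each value of this tuple has probability at most $2^{-\sum I(U_i)}$. Hence $\sum\E I(U_i)\leq\sum H(U_i)$. Summing over the $\ell$ tilings of $\mathbb Z$ by intervals of length $\ell$ proves the first claim. By Lemma \ref{Lem:Rate}, we also have
\begin{equation}\label{Eq:Mean}
\E I(U_B)\geq\frac{\ell}{n+T}\Big(n-\frac{2n}{T}\Big)\geq\ell-3.
\end{equation}

Given $a$, there are two prefix-free ways to describe $U_B$. We can give its length, its first state, and a Shannon codeword, using at most $I(U_B)+2\log(1+|U_B|)+C$ bits. Or we can give the bits in $B$, followed by the noninternal phrases, using at most $\ell+CD_B$ bits. Use one more bit to choose the shorter description. By \eqref{Eq:Boundary} and Jensen's inequality,
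$$
\E I(U_B)\leq H(U_B|a)\leq\E\min\{I(U_B),\ell\}+C(w+\log\ell).
$$
This bounds $\E(I(U_B)-\ell)^+$, and \eqref{Eq:Mean} then bounds $\E|I(U_B)-\ell|$. Finally, $0\leq I(U_B)-S_B\leq\lambda D_B$.
\end{proof}

Let $Z'$ be an independent copy of $Z$, and let $V'_B$ be defined from $Z'$ as $V_B$ is from $Z$. Set
$$
L=w^{100d},\qquad p_0=\frac1{25d},\qquad\Lambda=\{\alpha\cdot v:v\in\mathbb Z^d,\ \|v\|_1\leq w^2\}.
$$

\begin{lemma}\label{Lem:Change}
If $B$ is a random interval of length $L\leq T$, then $\Pr[\alpha\cdot(V'_B-V_B)\notin\Lambda]\geq p_0$.
\end{lemma}
\begin{proof}
Write $I=I(U_B)$. Lemma \ref{Lem:Count} gives $H(U_B|I,a)\leq\E I-\frac1{12}\E\log(1+I)+C$. By Lemma \ref{Lem:Concentration}, $\E I\leq H(U_B|a)$ and $\Pr[I<L/2]\leq C(w+\log L)/L$. So, for $w_0$ large,
$$
H(I|a)\geq\tfrac1{12}\E\log(1+I)-C\geq8d\log w.
$$

A random vector of $d$ nonnegative integers whose sum has mean at most $x$ has entropy at most $d\log(e(1+x))$. By \eqref{Eq:Boundary}, the transition counts of the noninternal phrases thus have entropy at most $d\log w+C$. It follows that $H(S_B|a)\geq7d\log w-C$.

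Let $p$ be the probability in the statement. Given $a$ and $V'_B$, we can specify $S_B$ by saying whether the event occurs, and then giving $V_B$ if it does and an element of $\Lambda$ if it does not. Since $V_B$ and $V'_B$ are independent given $a$,
\begin{align*}
H(S_B|a)=H(S_B|a,V'_B)&\leq1+d\log(2w^2+1)+pd\log\big(e(1+wL/p)\big)\\
&\leq2d\log w+pd(100d+1)\log w+C,
\end{align*}
where the term involving $1/p$ is zero if $p=0$. Therefore $p(100d+1)\geq5-C/\log w$, which gives $p\geq p_0$ for $w_0$ large.
\end{proof}

Put $\eta=p_0/48$, $\delta=\delta(2w^2L)$, and $m=\lceil C_1(w+\log T)^2/\delta^2\rceil$, where $C_1$ is a sufficiently large constant depending only on the chain.

\begin{lemma}\label{Lem:Scales}
If $t\geq2L$ is even and $5mt\leq T$, then $\sum_{t/2\leq s<5mt}F(s)\geq\eta$.
\end{lemma}
\begin{proof}
Suppose not. Divide a random interval $G$ of length $5mt$ into $m$ stretches of length $5t$, and place an interval $B_i$ of length $L$ at the start of the middle fifth of the $i$-th stretch. Let $Z^{(i)}$ agree with $Z'$ on $B_i$ and with $Z$ elsewhere. We consider only windows of positions $j\in G$, calling them \emph{long} if $W_j>t$ and \emph{short} otherwise. Say that $i$ is \emph{free} if no long window meets $B_i$, either for $Z$ or for $Z^{(i)}$. At most $3t$ positions have distance less than $t$ from $B_i$. So by \eqref{Eq:Average} and the monotonicity of $F$,
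$$
\Pr[i\text{ is not free}]\leq2\Big(3tF(t)+2\sum_{t\leq s<5mt}F(s)\Big)\leq12\eta=p_0/4.
$$

Suppose that $i$ is free. By \eqref{Eq:Local}, a window misses $B_i$ for $Z$ exactly when it does so for $Z^{(i)}$, and then the window and phrase are the same for both. In particular, the long windows for $Z$ and $Z^{(i)}$ coincide. The windows meeting $B_i$ are short, so they lie in the $i$-th stretch and their positions are internal to $G$. Thus $\Delta_i=S_G(Z^{(i)})-S_G(Z)$ can be computed from $a$ and the bits of $Z,Z'$ in that stretch, and
$$
\Delta_i=\alpha\cdot(V'_{B_i}-V_{B_i}+e_i).
$$
Here $e_i$, which is defined whether or not $i$ is free, is the change in the transition counts of the phrases with short windows meeting both $B_i$ and its complement. Summing \eqref{Eq:Average} on both sides of both ends of $B_i$, for both $Z$ and $Z^{(i)}$, gives $\E\|e_i\|_1\leq8w$. By Markov's inequality, outside an event of probability $10/w$ we have $\|e_i\|_1\leq w^2$ and $\|V'_{B_i}-V_{B_i}\|_1\leq w^2L$. If these bounds hold, $i$ is free, and the event of Lemma \ref{Lem:Change} occurs, then $\Delta_i\neq0$, and hence $|\Delta_i|\geq\delta$.

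Call $i$ \emph{active} if it is free and $|\Delta_i|\geq\delta$. Each $i$ is active with probability at least $p_0-p_0/4-10/w\geq p_0/2$. Consequently, with probability at least $p_0/4$, at least $p_0m/4$ indices are active.

Now exchange $Z$ and $Z'$ on $B_i$, for an active $i$. This keeps $i$ active and negates $\Delta_i$. We claim that it changes neither the freeness of any $i'\neq i$ nor, when $i'$ is free, the value of $\Delta_{i'}$. Indeed, by \eqref{Eq:Local}, $i'$ is free if and only if
\begin{enumerate}
\item no long window for $Z$ meets $B_{i'}$, and
\item all positions at distance less than $t$ from $B_{i'}$ have short windows for $Z^{(i')}$.
\end{enumerate}
The exchange preserves the long windows for $Z$, and so preserves the first condition. The second condition and the formula for $\Delta_{i'}$ involve only the $i'$-th stretch. This proves the claim.

An exchange on any fixed set of the $B_i$ preserves the law of $(a,Z,Z')$, and exchanges at active indices preserve the active set. We may therefore exchange at each active index independently with probability $1/2$, without altering this law. If there are $k$ active indices, the resulting value of $S_G-5mt$ has the form $x+\sum\pm\Delta_i/2$, with $k$ independent fair signs and with $x$ independent of the signs. By symmetry and Khintchine's inequality, its mean absolute value over the signs is at least $\delta\sqrt k/4$. Hence
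$$
\E|S_G-5mt|\geq\frac{p_0}{16}\,\delta\sqrt{p_0m/4}.
$$
For $C_1$ large, this contradicts Lemma \ref{Lem:Concentration}.
\end{proof}

\begin{theorem}\label{Thm:Lower}
For every incommensurable finite ergodic chain there is a function $\psi(T)\to\infty$ such that each perfect one-pass encoder with $\rho\leq1/T$ satisfies $w(T)\geq\psi(T)$. If the chain is also Diophantine, one may take
$$
\psi(T)=c_0\,\frac{\log T}{\log\log T}
$$
for all large $T$, with $c_0>0$ depending only on the chain.
\end{theorem}
\begin{proof}
Let $w\geq w_0$ be an integer exceeding $w(T)$, and apply Lemma \ref{Lem:Scales} with $t=2L(10m)^i$ for each $i\geq0$ such that $L(10m)^{i+1}\leq T$. The ranges of summation are disjoint, so
$$
w\geq\eta\left\lfloor\frac{\log(T/L)}{\log(10m)}\right\rfloor.
$$
For fixed $w$, the numbers $L$ and $\delta$ are fixed and $m$ has order $\log^2T$. The right side then tends to infinity with $T$, independently of the encoder, which proves the first statement.

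For the second, we may assume $w(T)\leq\log T$. Take $w=\max\{w_0,\lfloor w(T)\rfloor+1\}$. Then $L$, $1/\delta$ and $m$ are bounded by fixed powers of $\log T$, so the right side is at least a constant times $\log T/\log\log T$.
\end{proof}

\begin{cor}\label{Cor:Tradeoff}
Consider perfect one-pass encoders for an incommensurable finite ergodic chain.
\begin{enumerate}
\item For $\beta>0$, there is an encoder with $\rho=0$ and $\sup_n\frac1n\sum_{j\leq n}\E[|Y_j|W_j^\beta]<\infty$ if and only if $\beta<1$.
\item If the chain is also Diophantine, then for small $\varepsilon>0$ the infimum $w^*(\varepsilon)$ of the mean window over encoders with $\rho\leq\varepsilon$ satisfies
$$
\frac1C\cdot\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\leq w^*(\varepsilon)\leq C\log(1/\varepsilon).
$$
\end{enumerate}
Both conclusions hold for almost every transition matrix.
\end{cor}
\begin{proof}
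For existence, use Theorem \ref{Thm:Main} with $K=\infty$ and $K=\lceil\log(C/\varepsilon)\rceil$, respectively. For the converses, note that $w(\infty)\geq w(T)$, and use Theorem \ref{Thm:Lower} with $T\to\infty$ and $T=\lfloor1/\varepsilon\rfloor$. The last sentence follows from Lemma \ref{Lem:Generic}.
\end{proof}

\section{Future Directions}\label{Sec:Questions}

The two bounds on $w^*(\varepsilon)$ differ because the ranges in Lemma \ref{Lem:Scales} span a factor polylogarithmic in $T$. Ranges spanning a bounded factor would close the gap.

\begin{question}
Is $w^*(\varepsilon)=\Theta(\log(1/\varepsilon))$ for almost every chain?
\end{question}

The tree algorithm stores intervals exactly, and the precision they need can grow with the level. ENCORE, by contrast, needs only fixed tables.

\begin{question}
For rational transition probabilities, can the guarantees of Theorem \ref{Thm:Main} be achieved with a bounded expected number of bit operations per symbol?
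\end{question}

Finally, Theorem \ref{Thm:Lower} does not distinguish between different sublinear amounts of randomness.

\begin{question}
Does every finite ergodic chain have a perfect one-pass encoder that tosses no coins and satisfies $F_n(t)=O(1/t)$ uniformly in $n$?
\end{question}

\end{document}
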